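# A short convergence proof for a nested primal–dual FISTA-like scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Bonettini, Prato and Rebegoldi for an inertial forward–backward scheme whose proximal step is replaced by a fixed number of warm-started inner iterations. The hypotheses are theirs: a finite-dimensional composite convex problem with a Lipschitz continuous gradient, a solution and a qualification condition, upper bounds on the two steplengths, and summable inertial displacements. The proof rests on the observation that the objective of the inner loop, shifted by a suitable constant, majorizes the squared distance of the primal iterate from a solution. The only estimate needed is then the textbook inequality for one forward–backward step, which also recovers the $O(1/n)$ ergodic rate with the original constants. As a by-product, the iterates still converge for primal steplengths below $2/L$, where $L$ is the Lipschitz constant, and without averaging the inner iterates.

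**Keywords** Primal–dual algorithms · Forward–backward algorithms · Inertial techniques · Warm start · Convex optimization

## 1 Introduction

This paper concerns the problem

$$\min_{u\in\mathbb R^d} F(u)\equiv f(u)+g(Au), \tag{1}$$

in which $f$ is convex and smooth, $g$ is convex and possibly nonsmooth, and $A$ is a matrix. Forward–backward (FB) methods, including inertial ones such as FISTA [5], alternate a gradient step on $f$ with the proximal operator of $g\circ A$. For regularizers such as total variation this operator has no closed form, and an inner loop must approximate it.

One may require the inner loop to become more and more accurate [16]. Alternatively, one may run it for a fixed number $K$ of steps, starting each time where it last stopped. Chen and Loris [7] proved that this warm start gives convergence in the absence of inertia. Bonettini, Prato and Rebegoldi [6] added an inertial step. Their main result [6, Theorem 2] is that the iterates converge to a saddle point, under Assumption 1 below, suitable steplength bounds and summability of the inertial displacements. They also obtain an ergodic rate [6, Theorem 3].

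For $K=1$ and no inertia, the scheme is that of [8, 12, 14], and it can be analysed as an FB iteration in a suitable metric [11]. The known proofs for general $K$ are longer. The one in [7], which also allows a third term in (1), adds five families of proximal inequalities and rearranges their cross terms. The one in [6] first derives primal–dual descent inequalities in a norm depending on $A$. It then controls the inertial terms through two lemmas on recursive sequences, and sums the inequalities again to identify the limit points. A variable metric extension is given in [2], and the more recent works [1, 3] refer to [6] for the proof. We know of no shorter argument in the literature.

Our proof uses a different mechanism. Let $\mathcal L$ be the Lagrangian of (1), let $(\hat u,\hat v)$ be a saddle point, and let $p(w)$ be the primal point that the inner loop associates with a dual point $w$. The inner loop is exactly the FB method applied to

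$$w\ \mapsto\ \|p(w)-\hat u\|^2+2\alpha\big(\mathcal L(\hat u,\hat v)-\mathcal L(\hat u,w)\big),$$

where $\alpha$ is the primal steplength. The second term is nonnegative and vanishes at $\hat v$. Hence the usual bound on the *function values* of the FB method is already a bound on the *distance to the solution*, and no primal–dual cross terms have to be estimated. It follows that an outer iteration strictly reduces the distance to $(\hat u,\hat v)$ unless it starts at a saddle point. Inertia is then handled by the triangle inequality.

Section 2 recalls the FB inequality and applies it to the inner loop. Section 3 proves the two theorems of [6] and an extension of the first. Section 4 concludes.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|A\|$ for the spectral norm, and $g^*$ for the Fenchel conjugate of $g$.

### 2.1 Basic facts of convex analysis

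If $\psi$ is proper, convex and lower semicontinuous, then $\operatorname{prox}_\psi(a)=\operatorname{argmin}_x\psi(x)+\frac12\|x-a\|^2$ depends continuously on $a$, and

$$x=\operatorname{prox}_{\psi}(a)\iff a-x\in\partial\psi(x), \tag{2}$$

see [4, Theorems 6.39 and 6.42]. If $\nabla\varphi$ is $\ell$-Lipschitz continuous, the descent lemma [4, Lemma 5.7] states that

$$D_\varphi(y,x):=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\le\frac\ell2\|y-x\|^2. \tag{3}$$

Moreover, $D_\varphi\ge0$ if $\varphi$ is convex. The next lemma is the standard inequality for one FB step, see [5, Lemma 2.3] and [4, Theorem 10.16]. We include its proof.

**Lemma 1** *Let $\varphi:\mathbb R^m\to\mathbb R$ be convex with $\ell$-Lipschitz continuous gradient, let $\psi$ be proper, convex and lower semicontinuous, and set $\Phi=\varphi+\psi$. Given $x\in\mathbb R^m$ and $t>0$ with $t\ell<1$, let $x^+=\operatorname{prox}_{t\psi}(x-t\nabla\varphi(x))$. Then, for all $y\in\operatorname{dom}\psi$,*

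$$\Phi(x^+)+\frac1{2t}\|x^+-y\|^2\le\Phi(y)+\frac1{2t}\|x-y\|^2-D_\varphi(y,x), \tag{4}$$

*and the inequality is strict if $x^+\ne x$.*

*Proof* By (2) and (3), respectively,

$$\begin{aligned}
\psi(x^+)&\le\psi(y)+\langle t^{-1}(x-x^+)-\nabla\varphi(x),\,x^+-y\rangle,\\
\varphi(x^+)&\le\varphi(y)-D_\varphi(y,x)+\langle\nabla\varphi(x),\,x^+-y\rangle+\tfrac\ell2\|x^+-x\|^2 .
\end{aligned}$$

Add these and use $2\langle x-x^+,x^+-y\rangle=\|x-y\|^2-\|x^+-y\|^2-\|x^+-x\|^2$. The result is (4) with the additional term $-\frac12(t^{-1}-\ell)\|x^+-x\|^2$ on the right. □

### 2.2 Problem setting

We work throughout under the hypotheses of [6].

**Assumption 1**

(i) $f:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz continuous gradient, $L>0$.

(ii) $g:\mathbb R^{d'}\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous.

(iii) The range of $A\in\mathbb R^{d'\times d}$ meets the relative interior of $\operatorname{dom}g$.

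(iv) Problem (1) has a solution.

The Lagrangian of (1) is $\mathcal L(u,v)=f(u)+\langle Au,v\rangle-g^*(v)$. A pair $(\hat u,\hat v)$ is a *saddle point* if

$$\mathcal L(\hat u,v)\le\mathcal L(\hat u,\hat v)\le\mathcal L(u,\hat v)\qquad\forall\,u\in\mathbb R^d,\ v\in\mathbb R^{d'}, \tag{5}$$

or equivalently, by the optimality conditions in each variable, if

$$\nabla f(\hat u)+A^T\hat v=0,\qquad A\hat u\in\partial g^*(\hat v). \tag{6}$$

In this case $\hat v\in\operatorname{dom}g^*$, and $\hat u$ solves (1) because $F=\sup_v\mathcal L(\cdot,v)$.

Items (iii) and (iv) serve only to provide a saddle point. Under (iii) we have $\partial F(u)=\nabla f(u)+A^T\partial g(Au)$ [15, Theorems 23.8 and 23.9]. A solution $\hat u$ therefore satisfies $\nabla f(\hat u)+A^T\hat v=0$ for some $\hat v\in\partial g(A\hat u)$, and this inclusion is equivalent to $A\hat u\in\partial g^*(\hat v)$ [15, Theorem 23.5].

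### 2.3 The inner loop as a forward–backward method

Fix $\alpha,\beta>0$ and put $c=\alpha^2/\beta$. Given $(u,v)\in\mathbb R^d\times\mathbb R^{d'}$, define the affine map

$$p(w)=u-\alpha\nabla f(u)-\alpha A^Tw .$$

The inner loop started at $(u,v)$ is

$$v^0=v,\qquad u^k=p(v^k),\qquad v^{k+1}=\operatorname{prox}_{\beta\alpha^{-1}g^*}\big(v^k+\beta\alpha^{-1}Au^k\big),\qquad k\ge0. \tag{7}$$

Note that $v^k\in\operatorname{dom}g^*$ for $k\ge1$. For $z\in\mathbb R^d$, let

$$\Phi_z(w)=\|p(w)-z\|^2-2\alpha\mathcal L(z,w).$$

The next lemma expresses two facts: (7) is the FB method for $\Phi_z$, whatever $z$ is, and $p(w)$ is a gradient step for $\mathcal L(\cdot,w)$.

**Lemma 2** *Let $z\in\mathbb R^d$ and $w\in\operatorname{dom}g^*$.*

(i) *If $\beta\|A\|^2<1$, then for all $k\ge0$*

$$\Phi_z(v^{k+1})+c\|v^{k+1}-w\|^2\le\Phi_z(w)+c\|v^k-w\|^2-\|p(v^k)-p(w)\|^2, \tag{8}$$

*with strict inequality if $v^{k+1}\neq v^k$.*

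(ii) *If $\alpha L<1$, then*

$$2\alpha\mathcal L(p(w),w)+\|p(w)-z\|^2\le2\alpha\mathcal L(z,w)+\|u-z\|^2, \tag{9}$$

*with strict inequality if $p(w)\ne u$.*

*Proof* (i) Write $\Phi_z=\varphi+\psi$, with $\psi=2\alpha g^*$ and $\varphi(y)=\|p(y)-z\|^2-2\alpha\langle Az,y\rangle-2\alpha f(z)$. The convex quadratic $\varphi$ satisfies

$$\nabla\varphi(y)=-2\alpha A(p(y)-z)-2\alpha Az=-2\alpha Ap(y),\qquad D_\varphi(w,y)=\|p(y)-p(w)\|^2 .$$

Since $\alpha/c=\beta/\alpha$, the update in (7) is the FB step for $\varphi+\psi$ with $t=1/(2c)$. Lemma 1 applies with $\ell=2\alpha^2\|A\|^2$, because $t\ell=\beta\|A\|^2<1$.

(ii) Apply Lemma 1 with $\varphi=\mathcal L(\cdot,w)$, $\psi=0$, $t=\alpha$, $x=u$ and $y=z$, and use $D_\varphi\ge0$. □

**Remark 1** Up to an additive constant, $\Phi_z$ equals $\|p(\cdot)\|^2+2\alpha g^*$, the dual objective of the proximal subproblem. It is well known that (7) is the FB method for this function [10]. In [7] this fact is used to show that the inner loop converges when run indefinitely. Here we use it for the outer loop, by comparing the inner iterates with a saddle point of the original problem rather than with the solution of the subproblem.

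## 3 Algorithm and convergence analysis

The following is [6, Algorithm 1], with $K$ in place of $k_{\max}$.

---

**Algorithm 1** Nested primal–dual FISTA-like scheme [6]

Fix $u_0=u_{-1}\in\mathbb R^d$, $v_0^0\in\mathbb R^{d'}$, an integer $K\ge1$, inertial parameters $\gamma_n\ge0$, and steplengths $\alpha,\beta>0$ with $\alpha L<1$ and $\beta\|A\|^2<1$.

FOR $n=0,1,2,\dots$

- STEP 1. Set $\bar u_n=u_n+\gamma_n(u_n-u_{n-1})$.
- STEP 2. Run the loop (7) from $(\bar u_n,v_n^0)$, obtaining $(u_n^k,v_n^k)$ for $k=0,\dots,K$.
- STEP 3. Set $u_{n+1}=\frac1K\sum_{k=1}^Ku_n^k$.
- STEP 4. Set $v_{n+1}^0=v_n^K$ (warm start).

END

---

In the notation of (7), define

$$T(u,v)=\Big(\frac1K\sum_{k=1}^Ku^k,\ v^K\Big),\qquad \|(u,v)\|_K^2=\|u\|^2+\frac cK\|v\|^2 .$$

Then STEPS 2–4 read $(u_{n+1},v_{n+1}^0)=T(\bar u_n,v_n^0)$. The map $T$ is continuous, since $\nabla f$ and the proximal operator are.

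### 3.1 Convergence analysis

We first show that $T$ moves every point that is not a saddle point strictly closer to each saddle point.

**Lemma 3** *Let $\alpha L<1$ and $\beta\|A\|^2<1$, and let $\hat x=(\hat u,\hat v)$ be a saddle point. Then, for every $x=(u,v)$,*

$$\|T(x)-\hat x\|_K\le\|x-\hat x\|_K, \tag{10}$$

*and equality implies that $x$ is a saddle point.*

*Proof* Take $(z,w)=(\hat u,\hat v)$ in Lemma 2. By (5), we have $\mathcal L(\hat u,v^{k+1})\le\mathcal L(\hat u,\hat v)\le\mathcal L(p(\hat v),\hat v)$, so the Lagrangian terms can be dropped from (8) and (9). These inequalities give, in turn,

$$\begin{aligned}
\|u^{k+1}-\hat u\|^2+c\|v^{k+1}-\hat v\|^2&\le\|p(\hat v)-\hat u\|^2+c\|v^k-\hat v\|^2\\
&\le\|u-\hat u\|^2+c\|v^k-\hat v\|^2 .
\end{aligned} \tag{11}$$

Average over $k=0,\dots,K-1$. The dual terms telescope, and convexity of $\|\cdot-\hat u\|^2$ gives (10).

Equality in (10) forces equality in both lines of (11) for $k=0$. By Lemma 2, the first line then gives $v^1=v$ and $p(v)=p(\hat v)$, and the second gives $p(\hat v)=u$. Hence $p(v)=u$, that is, $\nabla f(u)+A^Tv=0$. The equation $v^1=v$ becomes $v=\operatorname{prox}_{\beta\alpha^{-1}g^*}(v+\beta\alpha^{-1}Au)$, which by (2) means $Au\in\partial g^*(v)$. Thus $x$ satisfies (6). □

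We can now prove [6, Theorem 2]. Its item (ii) involves $\|v\|_A^2=\|v\|^2-\beta\|A^Tv\|^2$, which is nonnegative because $\beta\|A\|^2<1$.

**Theorem 1** *Let Assumption 1 hold, let $\{(u_n,v_n^0)\}_{n\in\mathbb N}$ be generated by Algorithm 1, and suppose that*

$$\gamma:=\sum_{n=0}^\infty\varepsilon_n<\infty,\qquad\text{where }\ \varepsilon_n=\gamma_n\|u_n-u_{n-1}\|. \tag{12}$$

*Then:*

(i) *$\{(u_n,v_n^0)\}_{n\in\mathbb N}$ is bounded;*

(ii) *$\{\beta K\|\hat u-u_n\|^2+\alpha^2\|\hat v-v_n^0\|_A^2\}_{n\in\mathbb N}$ converges for every saddle point $(\hat u,\hat v)$;*

(iii) *$\{(u_n,v_n^0)\}_{n\in\mathbb N}$ converges to a saddle point.*

*Proof* It suffices to prove (iii), which implies (i) and (ii). Put $x_n=(u_n,v_n^0)$ and $\bar x_n=(\bar u_n,v_n^0)$, so that $x_{n+1}=T(\bar x_n)$ and $\|\bar x_n-x_n\|_K=\varepsilon_n$.

Let $\hat x$ be any saddle point and set $r_n=\|x_n-\hat x\|_K$. By (10) and the triangle inequality, $r_{n+1}\le r_n+\varepsilon_n$. Thus the nonnegative sequence $r_n+\sum_{j\ge n}\varepsilon_j$ is nonincreasing, and $r_n$ has a finite limit $r$.

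In particular, $\{x_n\}$ has a convergent subsequence $x_{n_j}\to x^\dagger$. Since $\varepsilon_n\to0$ and $T$ is continuous, $x_{n_j+1}=T(\bar x_{n_j})\to T(x^\dagger)$. Therefore

$$\|T(x^\dagger)-\hat x\|_K=r=\|x^\dagger-\hat x\|_K,$$

and $x^\dagger$ is a saddle point by Lemma 3. We may now take $\hat x=x^\dagger$. Then $r_n$ converges and $r_{n_j}\to0$, so $x_n\to x^\dagger$. □

**Remark 2** The norm $\|\cdot\|_K$ and the inequality (10) are due to Chen and Loris [7]; see also [8] for $K=1$. What is new here is the derivation through (11). The limit argument is classical: it combines the one for paracontracting maps [13] with quasi-Fejér monotonicity [9]. Because it works with distances rather than their squares, the inertial error is not multiplied by $\|u_n-\hat u\|$. This removes the need for the separate boundedness proof and for Lemmas 8 and 9 of [6].

Lemma 2 also yields the ergodic rate [6, Theorem 3]. Once the one-step estimates are in place, the summation is the same as in [6, 12].

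**Theorem 2** *Under the hypotheses of Theorem 1, set $\bar v_n=\frac1K\sum_{k=1}^Kv_{n-1}^k$, $U_N=\frac1N\sum_{n=1}^Nu_n$ and $\overline V_N=\frac1N\sum_{n=1}^N\bar v_n$. Let $(z,z')\in\mathbb R^d\times\mathbb R^{d'}$, and let $M$ satisfy $\|u_n-z\|\le M$ for all $n$. Then, for all $N\ge0$,*

$$\mathcal L(U_{N+1},z')-\mathcal L(z,\overline V_{N+1})\le\frac{\frac1{2\alpha}\|z-u_0\|^2+\frac{\alpha}{2\beta K}\|z'-v_0^0\|_A^2+\frac{\gamma(\gamma+2M)}{2\alpha}}{N+1}. \tag{13}$$

*Proof* We may assume $z'\in\operatorname{dom}g^*$, since otherwise the left-hand side is $-\infty$. Consider the loop started at $(\bar u_n,v_n^0)$, and note that $c\|y-w\|^2-\|p(y)-p(w)\|^2=c\|y-w\|_A^2$. Apply (8) at the pair $(u_n^{k+1},z')$ and (9) at the pair $(z,v_n^{k+1})$ to get

$$\begin{aligned}
2\alpha\big(\mathcal L(u_n^{k+1},z')-\mathcal L(u_n^{k+1},v_n^{k+1})\big)&\le c\|v_n^k-z'\|_A^2-c\|v_n^{k+1}-z'\|_A^2,\\
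2\alpha\big(\mathcal L(u_n^{k+1},v_n^{k+1})-\mathcal L(z,v_n^{k+1})\big)&\le\|\bar u_n-z\|^2-\|u_n^{k+1}-z\|^2 .
\end{aligned}$$

By the triangle inequality, $\|\bar u_n-z\|^2\le\|u_n-z\|^2+\varepsilon_n(\gamma+2M)$. Put $E_n=\|u_n-z\|^2+\frac cK\|v_n^0-z'\|_A^2\ge0$. Adding the two inequalities and averaging over $k$, as in Lemma 3, gives

$$\frac{2\alpha}K\sum_{k=1}^K\big(\mathcal L(u_n^k,z')-\mathcal L(z,v_n^k)\big)\le E_n-E_{n+1}+\varepsilon_n(\gamma+2M).$$

The right-hand sides for $n=0,\dots,N$ sum to at most $E_0+\gamma(\gamma+2M)$. The function $(u,v)\mapsto\mathcal L(u,z')-\mathcal L(z,v)$ is convex, and $(U_{N+1},\overline V_{N+1})$ is the mean of the points $(u_n^k,v_n^k)$ with $0\le n\le N$ and $1\le k\le K$. Dividing by $2\alpha(N+1)$ and applying Jensen's inequality gives (13). □

The proof of Theorem 1 also covers two changes to the algorithm.

**Corollary 1** *Theorem 1 remains true if the condition $\alpha L<1$ is relaxed to $\alpha L<2$. In this larger range, it also remains true if STEP 3 is replaced by $u_{n+1}=u_n^K$.*

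*Proof* The proof of Theorem 1 uses only the continuity of $T$ and the conclusion of Lemma 3.

In Lemma 3, the bound on $\alpha$ enters only in the second line of (11). By (6), we have $u-p(\hat v)=\alpha(\nabla f(u)-\nabla f(\hat u))$. The cocoercivity inequality $\|\nabla f(u)-\nabla f(\hat u)\|^2\le L\langle\nabla f(u)-\nabla f(\hat u),u-\hat u\rangle$ [4, Theorem 5.8] then gives

$$\|p(\hat v)-\hat u\|^2\le\|u-\hat u\|^2-\Big(\frac2{\alpha L}-1\Big)\|p(\hat v)-u\|^2 .$$

So that line, with its equality condition, holds whenever $\alpha L<2$.

Next, (8) with $w=v^k$ shows that $\Phi_{\hat u}(v^k)$ is nonincreasing for $k\ge1$. For $0\le k<K$, we may therefore replace $\Phi_{\hat u}(v^{k+1})$ by $\Phi_{\hat u}(v^K)$ in (8). Then (11) holds with $u^K$ in place of $u^{k+1}$, and equality has the same consequences. Averaging over $k$ proves Lemma 3 for the continuous map $(u,v)\mapsto(u^K,v^K)$. □

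**Remark 3** The range $\alpha L<2$ was obtained in [7] for the averaged scheme without inertia. The nested schemes in [1, 2, 3, 6, 7] all average the inner primal iterates, and we have not seen the last-iterate statement for $K>1$ elsewhere. We do not claim the rate (13) for either variant in Corollary 1.

## 4 Conclusions

Under the hypotheses of [6], both the convergence of the nested primal–dual FISTA-like scheme and its ergodic rate follow from the inequality for a single forward–backward step. The key is to centre the objective of the inner loop at a solution of the original problem, where it controls the primal error. The warm start then carries the dual error from one inner loop to the next, inertia acts as a summable perturbation, and the averaging step turns out to be unnecessary for convergence of the iterates.

## References

1. Aleotti, S., Binda, C., Donatelli, M., Krause, R.: Multilevel preconditioning strategies for convex optimization methods in image deblurring. arXiv:2607.10864 (2026)
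2. Aleotti, S., Bonettini, S., Donatelli, M., Prato, M., Rebegoldi, S.: A nested primal–dual iterated Tikhonov method for regularized convex optimization. Comput. Optim. Appl. **91**, 357–395 (2025)
3. Aleotti, S., Donatelli, M., Krause, R., Scarlato, G.: A preconditioned version of a nested primal-dual algorithm for image deblurring. J. Sci. Comput. **103**, 85 (2025)
4. Beck, A.: First-Order Methods in Optimization. SIAM, Philadelphia (2017)
5. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
6. Bonettini, S., Prato, M., Rebegoldi, S.: A nested primal–dual FISTA-like scheme for composite convex optimization problems. Comput. Optim. Appl. **84**, 85–123 (2023)
7. Chen, J., Loris, I.: On starting and stopping criteria for nested primal-dual iterations. Numer. Algorithms **82**, 605–621 (2019)
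8. Chen, P., Huang, J., Zhang, X.: A primal–dual fixed point algorithm for convex separable minimization with applications to image restoration. Inverse Probl. **29**, 025011 (2013)
9. Combettes, P.L.: Quasi-Fejérian analysis of some optimization algorithms. In: Butnariu, D., Censor, Y., Reich, S. (eds.) Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 115–152. Elsevier, Amsterdam (2001)
10. Combettes, P.L., Dũng, Đ., Vũ, B.C.: Dualization of signal recovery problems. Set-Valued Var. Anal. **18**, 373–404 (2010)
11. Condat, L., Kitahara, D., Contreras, A., Hirabayashi, A.: Proximal splitting algorithms for convex optimization: a tour of recent advances, with new twists. SIAM Rev. **65**, 375–435 (2023)
12. Drori, Y., Sabach, S., Teboulle, M.: A simple algorithm for a class of nonsmooth convex-concave saddle-point problems. Oper. Res. Lett. **43**, 209–214 (2015)
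13. Elsner, L., Koltracht, I., Neumann, M.: Convergence of sequential and asynchronous nonlinear paracontractions. Numer. Math. **62**, 305–319 (1992)
14. Loris, I., Verhoeven, C.: On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty. Inverse Probl. **27**, 125007 (2011)
15. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
16. Villa, S., Salzo, S., Baldassarre, L., Verri, A.: Accelerated and inexact forward-backward algorithms. SIAM J. Optim. **23**, 1607–1633 (2013)
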